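# Oscillating and Uncomputable Convergence Rates for Newton Descent with Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence bounds for affine-invariant cubic Newton with weak learners (weak-AICN) depend on the running average of the squared cosine between the weak and exact Newton directions. We ask whether this average has a limit, and whether the limit can be computed. Both answers are negative, already for greedy (Gauss–Southwell) coordinate descent on a strongly convex quadratic. For every rational learning rate in $(0,1]$, we construct a rational Hessian on which the method executes any given counter automaton from an open set of initial points. The output of the automaton sets the speed of convergence. As a result, the average cosine and the linear convergence factor can oscillate forever. When they converge, their limits can be uncomputable, and within an interval we characterize exactly which limits occur. The same trajectories arise in least-squares boosting with decision trees of any fixed depth, including stumps.

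## 1 Introduction

Convergence rates for boosting are usually stated through a worst-case weak learner edge. Zozoulenko, Falkowski, Cass and Gonon [1] replaced this edge by the path average
$$\overline{\Theta_k^2}=\frac1k\sum_{i<k}\Theta_i^2,$$
where $\Theta_i$ is the Hessian cosine between the weak and exact Newton directions. The running averages level off in their experiments, and they formulate a conjecture in terms of a limiting angle. This raises a basic question.

> Does the path-averaged cosine converge, and can its limit be determined from the problem data?

Classical methods suggest that it should. On a quadratic, cyclic coordinate descent is a linear iteration, and its asymptotic rate is the modulus of an eigenvalue. The normalized iterates of steepest descent approach a two-cycle [5, 6]. We show that greedy selection from finitely many weak learners behaves differently. The loss decreases geometrically, while the choices of weak learner carry out an arbitrary computation.

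**Contributions:**

- **Universality:** Newton coordinate descent on a fixed quadratic simulates any counter automaton, using a bounded number of iterations per automaton step (Theorem 3.1). The simulation works on an open set of initial points. It tolerates the weak-AICN damping and higher-order terms in the loss.
- **No Limiting Angle:** On an open set, neither $\overline{\Theta_k^2}$ nor the $k$-th root of the optimality gap converges (Theorem 3.2).
- **Uncomputable Limits:** For one fixed quadratic, no algorithm can decide which of two given values is the limit. Within an interval, the limits attained on open sets are exactly the limit-computable numbers (Theorem 3.3).
- **Tree Boosting:** For every depth $J\ge1$, these trajectories occur in least-squares Newton boosting with binary features (Theorem 4.1).

### 1.1 Related Work

**Weak learner angles and coordinate descent:** The Hessian cosine comes from [2] and its path average from [1]. Linear convergence bounds for boosting and for the Gauss–Southwell rule are given in [3, 4]. These bound the rate without asserting that it has a limit. For gradient methods, chaotic behaviour is studied in [7] and exceptional periodic orbits in [8]. We know of no earlier example in which greedy coordinate descent on a quadratic has no limiting rate, or an uncomputable one.

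**Boosting dynamics:** Rudin, Schapire and Daubechies [9] asked whether AdaBoost always cycles, and Belanich and Ortiz [10] studied its time averages. The closest mechanism to ours is in Wang's non-cycling example for AdaBoost [11], where two decaying perturbations compete to break a tie. There the selection frequency converges to an irrational number. We put the decay of such perturbations under the control of a program.

**Computation in dynamical systems:** Piecewise affine maps can simulate Turing machines [13], and growth questions for matrix products are undecidable [14]. Optimization algorithms can encode hard finite computations [16]. Driving a symmetric network by a clock subnetwork is an idea from the theory of Hopfield nets [15]. Our difficulty is that a single positive definite matrix determines both the linear maps and the switching rule, and must support an unbounded computation. Divergence of time averages through ever longer phases is familiar from heteroclinic attractors [17].

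## 2 Setup

### 2.1 Newton Coordinate Descent

Take the multiples of the standard basis vectors of $\mathbb R^d$ as weak learners, and let $g_k,H_k$ be the gradient and Hessian of $L$ at $x_k$. Weak-AICN [1], with learning rate $\eta\in(0,1]$ and constant $C_{\rm est}\ge0$, selects a coordinate $p$ maximizing the *score* $|(g_k)_p|/\sqrt{(H_k)_{pp}}$. With $\delta_k$ the maximal score, it changes only that coordinate:
$$(x_{k+1})_p=(x_k)_p-\eta\alpha_k\frac{(g_k)_p}{(H_k)_{pp}},\qquad \alpha_k=\frac{2}{1+\sqrt{1+2C_{\rm est}\delta_k}}.$$
The cosine and the convergence factor are given by
$$\Theta_k^2=\frac{\delta_k^2}{g_k^\top H_k^{-1}g_k},\qquad R_k=\bigl(L(x_k)-\min L\bigr)^{1/k}.$$

**Definition 2.1 (Admissible loss).** Let $A\succ0$ have unit diagonal. A convex $C^2$ loss is *admissible for $A$* if it is minimized at $0$ and $\nabla^2L(x)=A+O(\|x\|)$ near $0$.

This includes every semi-strongly self-concordant loss with Hessian $A$ at its minimizer $0$. For $L(x)=\frac12x^\top Ax$, $C_{\rm est}=0$ and $\eta=1$, the algorithm is the classical Gauss–Southwell method.

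**Definition 2.2 (Sign correlation matrix).** A *sign correlation matrix* is one of the form $\mathbb E[ss^\top]$, where $s$ is a random vector in $\{-1,1\}^d$.

### 2.2 Counter Automata

**Definition 2.3 (Counter automaton).** A counter automaton has a finite state set $Q$, an initial state, and $c$ integer counters. Its input $\mathbf n\in\mathbb N^c$ gives the initial counter values. At each step it sees a *situation*
$$\omega=(q,z)\in\Omega:=Q\times\{0,1\}^c,$$
where $q$ is its state and $z$ records which counters are positive. The situation determines the next state, an increment in $\{-1,0,1\}$ for each counter, and an output bit. We write $f_r$ for the fraction of ones among the first $r$ outputs.

By Minsky's theorem [12], one such automaton can simulate every Turing machine, given the index of the machine in a counter.

## 3 Path-Averaged Cosines of Weak-AICN

Fix a rational $\eta\in(0,1]$. All proofs are in the appendices.

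### 3.1 Simulation of Counter Automata

**Theorem 3.1 (Universality).** For every counter automaton there exist

- a rational, positive definite sign correlation matrix $A$, with condition number bounded in terms of $\eta$ alone;
- disjoint nonempty sets of coordinates $U_\omega$, for $\omega\in\Omega$;
- integers $0<N_0<N_1$, a number $\lambda\in(0,1)$, and a strictly decreasing fractional linear function $\Phi$ on $[0,1]$ with rational coefficients,

with the following property. Fix a loss admissible for $A$ and any $C_{\rm est}\ge0$. For each input $\mathbf n$ there is an open ball, with a rational centre computable from $\mathbf n$, such that for every $x_0$ in the ball and every tie-breaking rule:

1. The iterations split into consecutive rounds $r=0,1,\dots$. Round $r$ has $N_0$ or $N_1$ iterations, according to the output at step $r$.
2. In round $r$, each coordinate of $U_\omega$ is selected eight times if the situation at step $r$ is $\omega$, and four times otherwise.
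3. For $k$ in round $r$, we have $L(x_k)-\min L\asymp\lambda^{2r}$ and
$$\overline{\Theta_k^2}=\Phi(f_r)+o(1),\qquad R_k=\lambda^{2/((1-f_r)N_0+f_rN_1)}+o(1).$$

The coordinates are arranged in blocks. Large blocks form a clock, which drives smaller blocks that hold the state of the automaton. Because $A$ is symmetric, the small blocks also act on the clock. We make this reaction independent of the state and cancel it exactly.

Each counter is stored as the logarithm of the ratio of two small components of the iterate. These components decay faster than the clock, so they do not disturb it. They decay more slowly than all other perturbations, so they decide a tie that occurs once in each round. Breaking that tie reads the sign of the counter.

### 3.2 Oscillation and Uncomputability

**Theorem 3.2 (No limiting angle).** There is a rational, positive definite sign correlation matrix $A$ such that, for every admissible loss and every $C_{\rm est}\ge0$,
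$$\liminf_k\overline{\Theta_k^2}<\limsup_k\overline{\Theta_k^2},\qquad 0<\liminf_kR_k<\limsup_kR_k<1$$
on an open ball of initial points.

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. Some such numbers are not computable, for example $\sum_{e\text{ halts}}4^{-e}$.

**Theorem 3.3 (Attainable limits).** There are a rational, positive definite sign correlation matrix $A$ and rationals $\theta_-<\theta_+$ with the following properties. Take $L(x)=\frac12x^\top Ax$ and $C_{\rm est}=0$, and break ties by smallest index.

1. From the index of a Turing machine one can compute a rational initial point such that, on a ball around it, $\overline{\Theta_k^2}$ tends to $\theta_-$ if the machine halts and to $\theta_+$ otherwise.
2. A number $\theta\in[\theta_-,\theta_+]$ is the limit of $\overline{\Theta_k^2}$ throughout some open ball if and only if $\theta$ is limit-computable.

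In particular, no algorithm can tell, from the data and a finite part of the trajectory, whether an observed plateau is final.

## 4 Application to Newton Boosting

Consider the loss $L(F)=\frac1{2n}\sum_i(F(X_i)-y_i)^2$ on the empirical $L^2$ space, with $F_0=0$. As in [1], each step uses an optimal tree of depth at most $J$. Sample points may repeat.

**Theorem 4.1 (Realization by trees).** Let $A$ be a rational, positive definite sign correlation matrix, and let $J\ge1$. There are a finite sample with binary features and an injective rational linear map $x_0\mapsto y$ with the following property. Weak-AICN with depth-$J$ trees and labels $y$ has the same losses and cosines as weak-AICN coordinate descent on $\frac12x^\top Ax$ from $x_0$.

Theorems 3.2 and 3.3 therefore hold for tree boosting, with balls taken in a linear space of label vectors. For $J=1$, greedy and optimal tree fitting coincide, so this covers ordinary least-squares boosting with stumps.

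## Limitations

The dimension of the examples is large and the oscillation is small. We do not know whether the ratio of the upper and lower limits can be arbitrarily large. The initial points form open sets, but the Hessians are specially constructed and the arithmetic is exact. The question remains open for generic Hessians. Our datasets are adversarial, so they do not refute the conjecture in [1], which concerns non-adversarial models. The finite-time bounds of [1] are unaffected.

## Conclusion

The path-averaged cosine measures the progress made so far, but it need not define an asymptotic rate. Strong convexity, a quadratic loss, a small fixed learning rate and a small random perturbation of the initial point do not together guarantee a limit. A theory of limiting weak learner angles needs further assumptions on the Hessian or the data.

## References

[1] N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Affine-invariant cubic Newton with weak learners. arXiv:2610.33516, 2026.

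[2] N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.

[3] H. Lu, R. Mazumder. Randomized gradient boosting machine. *SIAM J. Optim.*, 2020.

[4] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.

[5] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 1959.

[6] G. Forsythe. On the asymptotic directions of the s-dimensional optimum gradient method. *Numer. Math.*, 1968.

[7] K. van den Doel, U. Ascher. The chaotic nature of faster gradient descent methods. *J. Sci. Comput.*, 2012.

[8] Y. Li, Q. Wang. Counterexamples to R-superlinear convergence of cyclic steepest descent. arXiv:2610.00939, 2026.

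[9] C. Rudin, R. Schapire, I. Daubechies. Open problem: Does AdaBoost always cycle? *COLT*, 2012.

[10] J. Belanich, L. Ortiz. On the convergence properties of optimal AdaBoost. arXiv:1212.1108.

[11] E. Y. Wang. AdaBoost does not always cycle: a computer-assisted counterexample. Preprint, 2026 (cited from memory).

[12] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[13] P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.*, 1994.

[14] V. Blondel, J. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems Control Lett.*, 2000.

[15] J. Šíma, P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.*, 2003.

[16] Y. Disser, M. Skutella. The simplex algorithm is NP-mighty. *SODA*, 2015.

[17] F. Takens. Heteroclinic attractors: time averages and moduli of topological conjugacy. *Bol. Soc. Brasil. Mat.*, 1994.

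[18] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 1979.

## Appendix A. From an Automaton to a Graph

After adding a dummy state, we may assume that some situation leads to the initial state. Fix an integer $D\ge1$ and an even integer $K>24D+42$.

**Vertices.** The vertices are called *relays*. They consist of $\Omega_0:=Q$, copies $\Omega_1,\dots,\Omega_{K-1}$ of $\Omega$, and five relays $a,b,a',b',o$ for each counter. We call $a,a'$ *partners*, and likewise $b,b'$. Put $o':=o$, and write $\omega_l$ for the copy of $\omega$ in $\Omega_l$.

**Edges.** For each situation $\omega=(q,z)$ with next state $q^+$, include the edges of the walk $q,\omega_1,\dots,\omega_{K-1},q^+$. For each counter include the edge $ab$. For each counter and situation $\omega$, define:

- $\mathrm{win}=a$ and $\mathrm{lose}=b$ if the counter's bit in $\omega$ is $0$, and the reverse otherwise;
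- $\mathrm{wr}=a$, $b$ or $o$ when its increment is $+1$, $-1$ or $0$.

Join $\omega_1,\omega_2,\omega_5,\omega_8,\omega_{11},\omega_{14}$ to $\mathrm{win},\mathrm{win}',\mathrm{lose},\mathrm{lose}',\mathrm{wr},\mathrm{wr}'$, respectively. The maximum degree $\Delta$ does not depend on $D$ or $K$.

**Layers.** A *layer* is a collection of disjoint sets of relays, called *groups*. The layers are $K$-periodic. Layer $l$ contains the group $\Omega_l$, and each relay of $\Omega_{l+K/2}$ as a singleton group, with indices modulo $K$. For each counter we add these groups:

| Layer | 0 | 3 | 6 | 9 | 12 | 15 |
|---|---|---|---|---|---|---|
| Group | $\{a,b\}$ | $\{a',b'\}$ | $\{a,b\}$ | $\{a',b'\}$ | $\{a,b,o\}$ | $\{a',b',o\}$ |

To layers $18,21,\dots,18+12D$ we add one singleton per counter: the sequence $a,a',b,b'$ repeated $D$ times, and then $o$. The groups $\{a,b\}$ in layer $0$ modulo $K$ are the *read groups*.

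**Runs.** A *run* chooses one *active* relay in each group of each layer $l\ge-1$. The choice is free in layer $-1$ and in the read groups. In any other group, the active relay is the one with the most active neighbours in layer $l-1$. Period $r$ consists of layers $rK,\dots,rK+K-1$.

**Lemma A.1.** Runs are well defined and have the following properties.

1. Consecutive layers are disjoint. No edge joins different groups of one layer. Partners never lie in equal or consecutive layers. Read groups have no neighbours in the preceding layer.
2. For each group, the numbers of active neighbours of its active relay in the preceding and following layers do not depend on the run or the period.
3. Every relay is active in every period. Activations of $a$ and $a'$ alternate, starting with $a$, and each occurs $D+1$ or $D+2$ times per period. The same holds for $b,b'$.
4. Let $V_a(r),V_b(r)$ count the activations before period $r$, and let $n$ be the counter's input. Suppose the situation in layer $-1$ leads to the initial state, and each read group in period $r$ chooses $a$ exactly when $n+V_a(r)-V_b(r)\le0$. Then the active relay of the group $\Omega_1$ in period $r$ is the automaton's situation at step $r$.

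*Proof.* Counter relays occur only in layers divisible by $3$ between $0$ and $18+12D$. Apart from the edges $ab$, their neighbours lie in $\Omega_l$ for $l\in\{1,2,5,8,11,14\}$. The singleton appearances of these six sets are neither in nor next to a layer containing a counter relay. This gives (1).

Given the active state and read outcomes, exactly one $\omega_1$ has $c+1$ active neighbours in layer $0$. Then $\omega_2,\dots,\omega_{K-1},q^+$ become active in turn. The groups in the table activate $\mathrm{win},\mathrm{win}',\mathrm{lose},\mathrm{lose}',\mathrm{wr},\mathrm{wr}'$.

For the group $\Omega_l$, both counts in (2) equal $1$, with an extra $c$ before $l=1$ and after $l=2,5,8,11,14$. The counts are $(0,1)$ for read groups and $(1,0)$ for the other groups in the table. The neighbours of a singleton in adjacent layers are singletons, which are always active. This proves (2) and (3).

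In one period, the activations of $\mathrm{win}$ and $\mathrm{lose}$ cancel in $V_a-V_b$, as do those of the singletons. So $V_a-V_b$ changes by the prescribed increment, and (4) follows by induction. ∎

## Appendix B. Construction of the Hessian

### B.1 Parameters

Put $\lambda_0=1-0.99\eta$ and $c_0=(\eta/300)^2$. Choose $\nu$ with
$$\max\{1-0.995\eta,\ (1-c_0)\lambda_0,\ \lambda_0^2\}<\nu<\lambda_0.\tag{1}$$
For $w\in(0,1)$, put $\chi=(1-\eta)^4$, $\bar w=w(1-\chi)$ and
$$P=\begin{pmatrix}1&\bar w\\0&\chi\end{pmatrix}\begin{pmatrix}\chi&0\\\bar w&1\end{pmatrix}.$$
This matrix has trace $2\chi+\bar w^2$ and determinant $\chi^2$, so its eigenvalues are distinct and nonnegative. The larger one, $\rho$, increases continuously from $\chi$ to $1$ as $w$ goes from $0$ to $1$. Since $P_{12}\ne0$, it has an eigenvector $\psi$ with first entry $1$. Choose $D$ large, and then a rational $w$, so that
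$$\nu<\rho^{D+2}<\rho^{D+1}<\lambda_0.\tag{2}$$
These choices depend only on $\eta$.

The remaining parameters are chosen in the following order, each sufficiently small or large given the earlier ones:

1. a small rational $\varepsilon>0$;
2. a large even $K$, with $T=4K$, and a rational $\sigma=1-h$ such that $\lambda:=\sigma^T$ is within $1/K$ of $\lambda_0$;
3. a small $\zeta>0$ with $1/\zeta$ an integer;
4. a large integer $M$.

As $K\to\infty$ we have $h\to0$. For large $K$, (1) and (2) also hold with $\lambda$ in place of $\lambda_0$.

### B.2 Exact Reference Trajectories

We first construct a reduced system with one variable for each *unit*. The units are the relays and $T$ clock units, indexed modulo $T$. The gradient is $g=Bx$, for a matrix $B$ with unit diagonal. To *fire* unit $i$ is to replace $x_i$ by $x_i-\eta g_i$.

The *moves* are tick $0$, event $0$, tick $1$, event $1$, and so on. Round $r$ consists of the ticks and events with $rT\le s<(r+1)T$. Tick $s$ has *level* $t_s$ and event $s$ has level $e_s$, where
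$$t_{s+1}=(1-\eta h/2)\sigma^s,\qquad e_s=\sigma^s\quad(s\not\equiv1\bmod4),\qquad e_{4l+5}=e_{4l+2}+e_{4l+3}-e_{4l}.$$
Since $e_s=\sigma^s(1+O(h^2))$, we have $t_s>e_s>t_{s+1}$.

For each run we prescribe a *reference trajectory*.

- Before tick $s$, clock unit $s+i$ has value $\eta t_{s+i}/(1-\lambda)$, for $0\le i<T$. Tick $s$ fires clock unit $s$ with gradient $t_s$, which multiplies its value by $\lambda$.
- The active relays of layer $l$ fire at events $s=4l,\,4l+2,\,4l+3,\,4l+5$, with gradients $+e_s,-e_s,-e_s,+e_s$. Each passes through the values
$$0,\quad-\eta e_{4l},\quad-\eta(e_{4l}-e_{4l+2}),\quad\eta e_{4l+5},\quad0.\tag{3}$$
At all other times a relay has value zero.

Each event belongs to exactly one layer. At event $4l$, layer $l-1$ is partway through (3), and at event $4l+1$, layer $l$ is. We call this the *waiting* layer. The state at the start of round $r$ has the form $\lambda^r\xi_\omega$, where $\omega$ is the active situation in layer $rK-1$.

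**Lemma B.1.** There is a rational matrix $B$ for which every firing on every reference trajectory has its prescribed gradient. Its relay block and clock block are symmetric, and $B_{\tau v}=\zeta B_{v\tau}$ for each clock unit $\tau$ and relay $v$.

*Proof.* **1. Relay rows.** For distinct relays, set $B_{uv}=\varepsilon$ if they are adjacent and $B_{uv}=0$ otherwise. During event $s$ we want
$$g_v=x_v+\varepsilon\sum_{u\sim v}x_u+\beta_v(s),\tag{4}$$
where the *drive* $\beta_v(s)$ is defined as follows.

- On each group of the firing layer, it is the constant that gives the active relay its prescribed gradient.
- On each group of the waiting layer, it is $-\frac12$ times the value of the active relay.
- Elsewhere it is zero.

By Lemma A.1(1) and (2), the drives do not depend on the run, and $\beta(s+T)=\lambda\beta(s)$. Use this relation to extend them to all integers $s$, and set
$$B_{v\tau}=-\frac{\beta_v(s)-\beta_v(s-1)}{\eta t_s},\qquad s\equiv\tau\pmod T.$$
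The sum $\sum_\tau B_{v\tau}x_\tau$, evaluated after tick $s$, has the same increments in $s$ as $\beta_v(s)$. Their difference is therefore constant. It is also multiplied by $\lambda\ne1$ over a round, so it vanishes. This proves (4).

**2. Clock rows.** Define $\mu$ by
$$\mu(\sigma+\dots+\sigma^{T-1})=1-(1-\lambda)/\eta.$$
Without the relays, off-diagonal clock entries equal to $-\mu$ give the gradient $t_s$ at tick $s$. As $K\to\infty$, we have $\mu T\to\frac{\log(1/\lambda_0)}{100(1-\lambda_0)}$. Since $\lambda_0\ge1/100$, for large $K$,
$$1/150<\mu T<1/20.\tag{5}$$

Set $B_{\tau v}=\zeta B_{v\tau}$. At tick $s\equiv\tau$, the relays contribute $\zeta I_s$ to the gradient, where $I_s=\sum_vB_{v\tau}x_v$. Any relay with $x_v\ne0$ is active in a layer that is firing or waiting at both events $s-1$ and $s$. Both drives are constant on its group. Hence $I_s$ does not depend on the run, and $I_{s+T}=\lambda I_s$.

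Let $x^{(\tau)}$ be the clock state before tick $\tau$. We claim that some symmetric matrix $Z$ with zero diagonal solves
$$\sum_{\tau'\ne\tau}Z_{\tau\tau'}x^{(\tau)}_{\tau'}=-I_\tau,\qquad0\le\tau<T.$$
A vector $y$ orthogonal to the range of this linear system satisfies $y_\tau x^{(\tau)}_{\tau'}+y_{\tau'}x^{(\tau')}_\tau=0$ for all $\tau\ne\tau'$. All clock values are positive. If $y\ne0$, its entries would be nonzero with pairwise opposite signs, which is impossible for $T\ge3$. So the system is surjective and has a rational solution. Setting $B_{\tau\tau'}=-\mu+\zeta Z_{\tau\tau'}$ completes the construction. ∎

### B.3 The Prescribed Moves Are Greedy

**Lemma B.2.** Consider a move on a reference trajectory, and let each firing unit have completed an arbitrary fraction of its step. Every unit that does not fire in this move has $|g_i|$ strictly below the level of the move, with one exception. At the first event of a read group, the inactive relay has gradient $(1-\varepsilon\eta\varphi)e_s$, where $\varphi$ is the fraction completed by the active relay.

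*Proof.* **1. Relays during event $s$.** Divide all quantities by $\sigma^s$. Take $h\le\varepsilon/2$, and let the constants in $O(\varepsilon)$ depend only on $\Delta$.

By (4), relays in the waiting layer have $|g_v|\le\frac12+O(\varepsilon)$. Relays in neither layer have $|g_v|=O(\varepsilon)$. An inactive relay $v$ of the firing layer has the same drive as the active relay of its group. Comparing the two by (3) and (4) gives the following cases.

- *First firing.* Outside the read groups, $v$ has at least one fewer active neighbour in the preceding layer. Hence $1-O(\varepsilon)\le g_v\le1-\varepsilon\eta/2$, and the firing can only lower $g_v$, by $O(\varepsilon)$. In a read group the two gradients start equal, and the edge $ab$ gives the stated formula.
- *Second and fourth firings.* Here $|g_v|\le1-\eta+O(\varepsilon)$.
- *Third firing.* The active relay has gradient $-1$ and value $-\eta(1-\sigma^2)/\sigma^3\le-2\eta h$. Hence $-1+\eta h\le g_v\le-1+O(\varepsilon)$, and the firing can only raise $g_v$, by $O(\varepsilon)$.

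A fired relay ends with $|g_v|=(1-\eta)e_s/\sigma^s$. Undoing the normalization, the claim holds during the event, and at its end every relay has $|g_v|\le(1-\eta h)\sigma^s<t_{s+1}$.

**2. Relays during tick $s$.** The gradients change linearly. Their absolute values are below $t_s$ at the start and at most $e_s<t_s$ at the end.

**3. Clock units.** At $\zeta=0$, we have $g_\tau=(1+\mu)x_\tau-\mu\sum_{\tau'}x_{\tau'}$. Before tick $s$, these gradients are strictly ordered from $t_s$ down to $(1-\eta)t_{s-1}\ge0$. By linear interpolation, the non-firing ones stay in $[0,t_s)$ during the tick. During event $s$, all lie in $[0,t_{s+1}]$, and $t_{s+1}<e_s$. Up to scaling there are finitely many moves, so the strict inequalities persist for small $\zeta$. ∎

### B.4 Perturbations Decay

**Lemma B.3.** There are a linear functional $\phi$ with $\phi(\xi_\omega)=1$ for all $\omega$, a norm on $\ker\phi$, and $\nu'<\nu$ with the following property. If $G$ is the product of the firings in a round leading from $\xi_\omega$ to $\lambda\xi_{\omega'}$, then
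$$\|Gv-\phi(Gv)\xi_{\omega'}\|\le\nu'\|v\|\qquad(v\in\ker\phi).$$

*Proof.* The vectors $\xi_\omega$ do not depend on $\zeta$, and there are finitely many maps $G$, each continuous in $\zeta$. It suffices to obtain a constant below $\nu$ at $\zeta=0$.

In that case the clock evolves on its own, by a nonnegative matrix $G_c$. The clock part $\xi$ of $\xi_\omega$ is an eigenvector with eigenvalue $\lambda$. For $\tau'\ge T/2$,
$$(G_c)_{\tau\tau'}\ge(\eta\mu)^2T/2.$$
For $\tau<\tau'$, this follows from the direct contribution $\eta\mu$. Otherwise it follows from the contributions through the first $T/2$ clock units.

The matrix with entries $(G_c)_{\tau\tau'}\xi_{\tau'}/(\lambda\xi_\tau)$ is stochastic, and it dominates $G_c$ entrywise. By (5), its column minima sum to at least $(\eta\mu T)^2/4\ge c_0$. It therefore contracts $\operatorname{osc}=\max-\min$ by the factor $1-c_0$. Let $\phi(x)$ be the mean of $x_\tau/\xi_\tau$ under its stationary distribution. Then $\phi G=\lambda\phi$.

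With the clock set to zero, firing a relay leaves it with absolute value at most $1-\eta+\eta\varepsilon\Delta\le1-0.995\eta$ times the current maximum. Every relay fires in every round, so the relay block of $G$ contracts the sup norm by this factor.

On $\ker\phi$ use the norm $C\operatorname{osc}(x_{\rm clock}/\xi)+\|x_{\rm relay}\|_\infty$. Since $G$ is block triangular, (1) gives the claim for large $C$. ∎

### B.5 The Symmetric Matrix

Put $m=2M^2$. Give relays the nominal size $m_i=m$ and clock units the nominal size $m_i=m/\zeta$. Then $m_iB_{ij}=m_jB_{ji}$.

Set $u_i=M/(M+1)$ for the relays $\omega_1\in\Omega_1$ whose situation has output $1$, and call these units *enlarged*. Set $u_i=1$ for all other units. Replace unit $i$ by a block of $m_i/u_i^2$ coordinates, and let $U_\omega$ be the block of $\omega_1$.

For each counter and each $v\in\{a,a',b,b'\}$, fix a vector $\pi_v$ supported on block $v$, with entries $\pm m^{-1/2}$ summing to zero. Let $\widetilde B$ be zero within blocks and have entries $u_iu_jB_{ij}/m_j$ between blocks $i\ne j$. Define
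$$A=I+\widetilde B-wW,\qquad W=\sum_{\text{partners }\{v,v'\}}\bigl(\pi_v\pi_{v'}^\top+\pi_{v'}\pi_v^\top\bigr).$$
This matrix is symmetric and rational, and its diagonal blocks are identities.

**Lemma B.4.** The matrix $A$ is a sign correlation matrix, and $\frac{1-w}4I\preceq A\preceq3I$.

*Proof.* Sign correlation matrices form a convex set that is closed under direct sums. We use two families of them.

First, $I+E$ is one whenever $E$ is symmetric with zero diagonal and $\|E\|\le\frac12$. This is the sine trick familiar from Grothendieck's inequality [18]. The operator norm is submultiplicative for entrywise products, so the entrywise sine $\sin(\pi E/2)$ has norm at most $\sinh(\pi/4)<1$. Take a centred Gaussian vector with covariance $I+\sin(\pi E/2)$. Gaussians with correlation $t$ have sign correlation $\frac2\pi\arcsin t$, so the signs have correlation matrix $I+E$.

Second, $I-W$ is one. Take independent uniform signs outside the blocks $a',b'$. For each pair of partners $v,v'$, let the values $(\pi_{v'})_ps_p$ on block $v'$ be a uniformly random permutation of the values $-(\pi_v)_ps_p$ on block $v$. By convexity, $I-w'W$ is a sign correlation matrix for all $w'\in[0,1]$.

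Write $\widetilde B=E_0+E_1$, where $E_0$ comes from the clock entries $-\mu$. In the basis of normalized block indicators, $\widetilde B$ has entries $\sqrt{m_i/m_j}\,B_{ij}$. Put $\vartheta=(1-w)/2$. Then
$$\|E_0\|\le\mu T<1/20,\qquad\|E_1\|\le\varepsilon\Delta+O(\sqrt\zeta)\le\vartheta/2.$$
Now
$$A=(1-\vartheta)\Bigl(I+\frac{E_0-wW}{1-\vartheta}\Bigr)+\vartheta\Bigl(I+\frac{E_1}\vartheta\Bigr).$$
The first bracket is a direct sum of a clock matrix from the first family and a relay matrix from the second. The second bracket belongs to the first family and is at least $I/2$. Both claims follow. ∎

## Appendix C. Proof of Theorem 3.1

**1. Invariant decomposition.** Consider first the linear update $x_p\leftarrow x_p-\eta(Ax)_p$. By Lemma A.1(1), distinct coordinates that fire in the same move are not coupled by $A$. Updating each of them once, in any order, gives $x\mapsto x-\eta\Pi Ax$, where $\Pi$ is the projection onto their blocks. These maps preserve the following orthogonal subspaces.

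- The space $\mathcal S$ of vectors that are constant on blocks. If block $i$ has value $u_ix_i$, its gradient is $u_i(Bx)_i$. So $\mathcal S$ carries the reduced system, and we identify the two.
- The plane spanned by $\pi_v,\pi_{v'}$, for each pair of partners. In the gradient coordinates $y=(\pi_v^\top Ax,\pi_{v'}^\top Ax)$, firing $v$ maps $(y_1,y_2)$ to $((1-\eta)y_1,\,y_2+\eta wy_1)$. Four firings of $v$ followed by four of $v'$ therefore apply $P$. By Lemma A.1(3), a round applies $P^{D+1}$ or $P^{D+2}$.
- The remaining space $\mathcal N$, on which $A=I$. A round contracts its Euclidean norm by a factor of at most $1-\eta$.

Extend $\phi$ by zero on $\mathcal S^\perp$. After enlarging $\nu'$ while keeping $\nu'<\nu$, Lemma B.3 holds on $\mathcal K=(\mathcal S\cap\ker\phi)\oplus\mathcal N$.

**2. The algorithm follows a run.** Examine a move on a reference trajectory, one coordinate at a time. A coordinate that is due to fire keeps its absolute gradient, equal to $u_i$ times the level, until it is updated. The update multiplies this by $1-\eta$.

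The other coordinates have the gradients from Lemma B.2, multiplied by $u_i$. There is one additional term: a partly updated block changes its partner's gradients through $W$, by at most $w\eta e_s/2$. The partner is in neither the firing nor the waiting layer, so its gradients remain at most $(\frac12+O(\varepsilon))e_s$ in absolute value.

Apart from its stated exception, the margins in Lemma B.2 do not depend on $M$. So for large $M$, the coordinates still due to fire strictly dominate all others, except at the start of a read.

At a read, no enlarged unit fires, and blocks $a$ and $b$ are tied. Updating one coordinate of either block lowers every gradient in the other by $\varepsilon\eta e_s/m$. The domination is then strict again, with the block chosen first as the active relay.

For an admissible loss, the score of coordinate $p$ is $|(Ax)_p|+O(\|x\|^2)$, and its update is $-\eta(Ax)_p+O(\|x\|^2)$. A round has finitely many possible orders of updates. Hence there is $\gamma_1>0$ such that, whenever
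$$\|x-\kappa\xi_\omega\|\le\gamma_1\kappa,\qquad0<\kappa\le\gamma_1,\tag{6}$$
weak-AICN started at $x$ performs one round of a run continuing from $\omega$. The result differs from that of the corresponding linear map by $O(\kappa^2)$.

**3. The initial ball.** Let $\omega$ lead to the initial state. Let $\psi_{\mathbf n}$ be the following vector in the sum of the partner planes. For a counter with input $n$, its gradient coordinates are $\rho^n\psi$ in the $a$-plane and $\rho^{1/2}\psi$ in the $b$-plane. Suppose
$$\|x_0-\gamma'(\xi_\omega+\gamma\psi_{\mathbf n})\|<\gamma'^2.\tag{7}$$
Here $\gamma$ is a small constant and $\gamma'\le\gamma$ is chosen in step 4. The implicit constants in steps 3 and 4 do not depend on $r,\mathbf n,\gamma,\gamma'$.

Write the iterate at the start of round $r$ as $\kappa_r\xi_{\omega(r)}+v_r$, with $v_r\in\mathcal K$, plus plane components with gradient coordinates $y_r^a,y_r^b$. While (6) holds, steps 1 and 2 give
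$$\kappa_{r+1}=\lambda\kappa_r+O(\|v_r\|+\kappa_r^2),\qquad\|v_{r+1}\|\le\nu'\|v_r\|+O(\kappa_r^2),$$
$$y^a_{r+1}=P^{V_a(r+1)-V_a(r)}y_r^a+O(\kappa_r^2),$$
and likewise for $b$.

We have $\|P^j\|=O(\rho^j)$. By (1) and (2), we also have $\lambda^2<\nu<\lambda$ and $\rho^{V_a(r)},\rho^{V_b(r)}\ge\nu^r$. Assume inductively that (6) and $\kappa_j\le2\gamma'\lambda^j$ hold for all $j<r$. Summing geometric series gives
$$\kappa_r=\gamma'\lambda^r(1+O(\gamma')),\qquad\|v_r\|=O(\gamma'^2\nu^r),\tag{8}$$
$$y_r^a=\rho^{V_a(r)}\bigl(\gamma'\gamma\rho^n\psi+O(\gamma'^2)\bigr),\qquad y_r^b=\rho^{V_b(r)}\bigl(\gamma'\gamma\rho^{1/2}\psi+O(\gamma'^2)\bigr).\tag{9}$$
The distance to $\kappa_r\xi_{\omega(r)}$, divided by $\kappa_r$, is therefore $O\bigl(\gamma(\rho^{D+1}/\lambda)^r\bigr)$. For small $\gamma$ this closes the induction. It also shows that the relative distance tends to zero.

**4. The reads are correct.** At the read in round $r$, the reference gradient on both blocks is $\kappa_r$. By (8) and (9), the largest scores in blocks $a$ and $b$ are
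$$\kappa_r+\frac{\gamma'\gamma}{\sqrt m}\rho^{V_a(r)+n}(1+\epsilon_a),\qquad\kappa_r+\frac{\gamma'\gamma}{\sqrt m}\rho^{V_b(r)+1/2}(1+\epsilon_b),$$
where $\epsilon_a,\epsilon_b=O(\gamma'/(\gamma\rho^n))$. The two exponents differ by at least $\frac12$.

Choose a rational $\gamma'$ below a sufficiently small constant multiple of $\gamma\rho^{\max\mathbf n}$. Then $a$ is chosen exactly when $n+V_a(r)-V_b(r)\le0$. By Lemma A.1(4), the run simulates the automaton.

The centre in (7) has algebraic entries, computable from $\mathbf n$. Approximating it gives a smaller ball with a computable rational centre.

**5. Counting iterations.** Every block $U_\omega$ fires four times as a singleton in layer $K/2+1$. The block of the current situation fires four more times in layer $1$. This proves claim 2. The length of a round depends only on whether that block is enlarged. This proves claim 1, with
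$$N_1-N_0=8(2M+1),\qquad N_0\asymp M^2.\tag{10}$$
In (10) and (11), the constants do not depend on $M$.

**6. The cosine.** Consider the quadratic loss along a reference trajectory with undamped steps. Firing unit $i$ lowers it by $\frac12\eta(2-\eta)m_ig_i^2$, whether or not the unit is enlarged. The decrease in each move is therefore independent of the run. Since the loss tends to zero, its values between moves are also independent of the run, and each round multiplies it by $\lambda^2$.

Within a move, ordinary blocks are updated before enlarged ones. The sequence of cosines in a reference round thus depends only on the output bit. Let $S_0,S_1$ be the corresponding sums of squared cosines. They are rational.

In round $0$, Lemma B.4 gives $x^\top Ax\gtrsim M^2$, while each gradient entry is $O(1)$. So every squared cosine is $O(M^{-2})$. Each iteration multiplies the loss by $1-\eta(2-\eta)\Theta^2$. Taking logarithms over a round gives
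$$S_0,\ S_1=\frac{2\log(1/\lambda)}{\eta(2-\eta)}\bigl(1+O(M^{-2})\bigr).\tag{11}$$
By (10) and (11), $S_1/N_1<S_0/N_0$ for large $M$. Hence
$$\Phi(f)=\frac{(1-f)S_0+fS_1}{(1-f)N_0+fN_1}$$
is strictly decreasing.

For the actual loss, the selected coordinate $p$ satisfies $\Theta_k^2=(Ax_k)_p^2/(x_k^\top Ax_k)+O(\|x_k\|)$. By step 3, the sum over round $r$ is $S_0+o(1)$ or $S_1+o(1)$, according to the output. Finally, for $k$ in round $r$,
$$k=r\bigl((1-f_r)N_0+f_rN_1\bigr)+O(1),\qquad L(x_k)-\min L\asymp\lambda^{2r}.$$
Claim 3 follows. ∎

## Appendix D. Proofs of the Consequences

### D.1 Proof of Theorem 3.2

Use two counters with input $(1,0)$, and alternate between two phases. In the first, the automaton outputs $0$ and empties counter 1, adding two to counter 2 for each unit removed. In the second, it outputs $1$ and the counters exchange roles.

With two steps per unit and one final test, phase $j\ge0$ lasts $2^{j+1}+1$ steps. Hence $\liminf f_r=\frac13$ and $\limsup f_r=\frac23$. Both expressions in Theorem 3.1(3) are strictly monotone in $f_r$, which proves the claim. ∎

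### D.2 Proof of Theorem 3.3

By Minsky's theorem, one counter automaton can interpret an arbitrary program that prints bits, given the index of the program as input. Add counters $n_0,n_1$ that record the numbers of zeros and ones printed so far. After each interpreter step, move $n_1$ to a scratch counter and back while outputting $1$. Then do the same with $n_0$ while outputting $0$. This stage outputs $2n_1+O(1)$ ones and $2n_0+O(1)$ zeros.

Suppose the program prints infinitely many bits, with limiting frequency $f$ of ones. The frequencies within stages then tend to $f$. When $n_0+n_1=j$, the current stage has length $O(j)$, and at least $j(j-1)$ steps have elapsed. Therefore $f_r\to f$. Apply Theorem 3.1 to this automaton, and set $\theta_-=\Phi(1)$ and $\theta_+=\Phi(0)$.

For (1), use the program that simulates the given Turing machine, prints $0$ after each simulated step, and prints $1$ forever once the machine halts.

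For (2), suppose $\theta$ is limit-computable. Then so is $f=\Phi^{-1}(\theta)$, say $f=\lim q_j$ for a computable rational sequence. Let the $j$-th printed bit be $1$ exactly when fewer than $jq_j$ ones have been printed. For any $\epsilon>0$ and all large $j$, the program prints $1$ when the count is below $(f-\epsilon)j$, and $0$ when it is above $(f+\epsilon)j$. The frequency therefore tends to $f$, and $\overline{\Theta_k^2}\to\theta$ on a ball.

Conversely, every open ball contains a rational point. From that point, $\overline{\Theta_k^2}$ is a computable sequence of rationals, so its limit is limit-computable. ∎

### D.3 Proof of Theorem 4.1

The rational matrix $A$ lies in the convex hull of the finitely many matrices $ss^\top$. So $A=\mathbb E[ss^\top]$ for a distribution with rational probabilities. Symmetrizing under $s\mapsto-s$ gives $\mathbb Es=0$.

We use parities, as in the obstruction example of [1]. Given $s$, and independently for each $j$, draw signs $z_{j,1},\dots,z_{j,J}$ uniformly subject to their product being $s_j$. These are the features. Their law is rational, so it is the empirical law of a finite sample.

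Set $y=-\sum_j(x_0)_js_j$. Suppose inductively that $F-y=\sum_jx_js_j$. Then $L(F)=\frac12x^\top Ax$, and the exact Newton step has squared norm $x^\top Ax$.

Consider a tree whose root tests one of $z_{j,1},\dots,z_{j,J}$. Call a leaf *complete* if its path tests all of them. The mean of $F-y$ on a complete leaf is $\mathbb E[F-y\mid s_j]=(Ax)_js_j$. The path to any other leaf tests fewer than $J$ features from each family. That leaf is independent of $s$, so the mean of $F-y$ on it is zero.

The projection of $F-y$ onto the leaf indicators thus has squared norm at most $(Ax)_j^2$. Equality holds exactly when the projection is $(Ax)_js_j$, and the full tree on family $j$ attains it.

The weak Newton step is therefore $-(Ax)_js_j$ for an index $j$ maximizing $|(Ax)_j|$. Its norm, damping factor and cosine agree with those of coordinate descent, which completes the induction. ∎
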